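\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\maj}{maj}
\newcommand{\ind}{\mathds{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Classification with Noisy Labels\\ Without Knowing the Transition Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correcting a classifier for label noise requires the transition matrix, while estimating that matrix requires a good classifier. In this paper, we break this circle for every $K$-class problem that can be learned from clean labels, under all input distributions, with statistical queries. We show that any such learner can be converted into one that tolerates arbitrary and unknown class-conditional noise of any fixed rate below $1/2$. If the learner makes $Q$ queries of tolerance $\tau$, the converted learner reaches error $\eps$ with $\poly(Q,N)$ samples in time $\poly(Q)N^{O(\log K)}$, where $N=K/(\tau\eps)$. This is a multi-class counterpart of Kearns' theorem on binary label noise, whose direct extension has exponent $O(K^2)$. For uniform off-diagonal noise, and for noise confined to unknown groups of boundedly many classes, the time is polynomial for every $K$. Finally, we examine both hypotheses. For learners designed for one input distribution, the cost is exponential in $K$. At any noise rate above $1/2$, even with polynomially conditioned matrices, no polynomial statistical query conversion exists, and a quasi-polynomial one would prove the log-rank conjecture.
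\end{abstract}

\section{Introduction}

Labels collected from annotators or from the web are often wrong, and some classes are confused much more often than others. The standard model describes these errors by a $K\times K$ transition matrix $H$. In applications, $H$ is rarely available.

Two lines of research address this problem. One corrects the objective function using $H$ \cite{natarajan,patrini}. The other looks for objective functions that need no correction \cite{ghosh}. Novello and Tonello \cite{nt} develop both for $f$-divergence based posterior maximization learning ($f$-PML). Their corrections assume that the transition probabilities are known or correctly estimated, and their robustness proof concerns the maximizer of the objective over all functions. This leaves a basic question open. The usual estimators read $H$ off the noisy posterior, but learning that posterior is the task for which $H$ was needed. \emph{If a problem can be learned efficiently from clean labels, can it still be learned efficiently when the labels are noisy and the noise is unknown?}

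For two classes, the classical answer is Kearns' theorem \cite{kearns}. Every learner that accesses the data through approximate expectations, called statistical queries (SQs), can be made tolerant to noise of unknown rate below $1/2$. The proof tries all noise rates on a fine grid. With $K$ classes this grid has $K(K-1)$ dimensions, and we know of no earlier general method that avoids it.

In this paper, we show that the search over $H$ is unnecessary when the clean learner works under every input distribution. We never try to give the learner correct answers. We answer as if the label were independent of the input, and we use the questions it asks to find errors in our estimate of the noisy posterior. The matrix $H$ appears only in the analysis.

Our main contributions are the following.
\begin{itemize}
\item We convert \emph{any} distribution-free SQ learner into one that tolerates \emph{any} unknown transition matrix of fixed noise rate below $1/2$. The sample size is polynomial, and the exponent of the running time drops from $O(K^2)$ to $O(\log K)$ (Theorem \ref{thm:main} and Corollary \ref{cor:map}).
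\item For the noise model of \cite{nt}, and for noise within unknown groups of bounded size, we obtain polynomial time for every $K$ (Theorem \ref{thm:local}).
\item We prove that these results fail for distribution-specific learners (Theorem \ref{thm:fixed}). We also prove that extending the first one beyond noise rate $1/2$ would settle the log-rank conjecture (Theorem \ref{thm:rank} and Corollary \ref{cor:rank}).
\end{itemize}

\section{Related Work}

We group earlier work by how it treats the transition matrix.

\paragraph{Objective function correction}
If $H$ is known and invertible, every clean expectation has an unbiased estimate from noisy labels \cite{natarajan,patrini,vanrooyen}. Hence SQ learners tolerate known, well-conditioned noise. An unknown $H$ can be estimated from anchor points \cite{liutao,patrini}, by volume minimization \cite{volmin}, or by mixture proportion estimation \cite{katz}. The guarantees for these methods presuppose an accurate noisy posterior or the solution of a global optimization problem. They do not bound the running time for general classes.

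\paragraph{Robust objective functions}
Symmetric losses tolerate symmetric noise \cite{ghosh}, and so do the unrestricted maximizers of $f$-PML \cite{nt}. Determinant-based and peer losses treat asymmetric noise without using $H$ \cite{dmi,peer}. These results describe optimizers and do not say how to find them. Convex objectives are easy to optimize over linear models, but their optimizers can fail under label noise \cite{long}.

\paragraph{Efficient noise-tolerant algorithms}
For two classes, unknown noise rates are handled in \cite{angluin,kearns,ralaivola}, boosting in \cite{kalai}, and halfspaces in \cite{bfkv}. Multi-class linear classifiers with a known matrix are treated in \cite{louche}. For singular matrices, they are SQ-hard to learn even when the matrix is known \cite{dmrt,dikz}, so some hypothesis on $H$ is needed. The absence of a general multi-class version of Kearns' theorem is pointed out in \cite{dmrt,dikz}.

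\section{Robust MAP Classification with an Unknown Transition Matrix}

Sec. \ref{sec:sq} and \ref{sec:map} fix the setting. Sec. \ref{sec:correction} presents the algorithm and the two positive theorems. Sec. \ref{sec:robust} derives the guarantees for classification, Sec. \ref{sec:conv} treats convergence, and Sec. \ref{sec:comparison} relates the method to earlier ones. The proofs are in the Appendix.

\subsection{Statistical Queries}
\label{sec:sq}

A concept class $\mathcal C$ is a set of measurable maps $\x\mapsto y_\x$ from a domain $\mathcal X$ to $[K]$. The input $X$ has an arbitrary distribution, and its clean label is $Y=y_X$ for an unknown concept in $\mathcal C$. The error of a classifier $h$ is $\Prob(h(X)\ne Y)$. A statistical query is a function $\psi:\mathcal X\times[K]\to[-1,1]$. A valid answer of tolerance $\tau$ is any number within $\tau$ of $\E[\psi(X,Y)]$. Gradient methods that tolerate small errors in the gradient fit this model \cite{fgv}.

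\begin{definition}
Let $\tau\le1/4$. A \emph{$(Q,\tau)$-learner} for $\mathcal C$ makes at most $Q$ adaptive queries of tolerance $\tau$ on clean labels. For every concept in $\mathcal C$, every distribution of $X$ and every valid way of answering, it outputs a classifier of error at most $1/4$ with probability at least $1/2$.
\end{definition}

We only use this guarantee for distributions supported on two classes, and the learner may be told which two. Running time counts arithmetic operations and calls to the learner. One call produces its next query or its output, or evaluates one of these at a point.

\subsection{MAP-Based Classification}
\label{sec:map}

We observe independent copies of $(X,Y_\eta)$, where $\Prob(Y_\eta=l\mid X)=H_{Yl}$ and $H$ is an unknown row-stochastic matrix. Its \emph{noise rate} is $\max_j(1-H_{jj})$. Vectors are rows, $\one$ is the all-ones vector, and $\one_K(j)$ is the one-hot encoding of $j$. The noisy posterior is
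\[
p^\eta(\x)=\one_K(y_\x)H .
\]
We call a map $p$ from $\mathcal X$ to the probability simplex \emph{$\eps$-accurate} if $\E\|p(X)-p^\eta(X)\|_1\le\eps$. Our goal is to learn such a map and then apply the maximum a posteriori (MAP) rule.

Part of the noise may ignore the true label altogether. To separate this part, we use decompositions
\begin{equation}
\label{eq:dec}
H=A+\one^\top e,\qquad e_j\ge0,\qquad \textstyle\sum_je_j\le1 .
\end{equation}
The choice $e=0$ is allowed. The algorithm knows neither $A$ nor $e$.

\subsection{Posterior Estimator Correction}
\label{sec:correction}

The algorithm starts from the uniform estimate $p$ and works in rounds. In each round it builds a family of \emph{tests} $g:\mathcal X\to[-1,1]$ and estimates their residuals
\[
r_l(g)=\E\bigl[(\ind\{Y_\eta=l\}-p_l(X))\,g(X)\bigr],\qquad l\in[K],
\]
to within $\lambda/4$. If some estimate exceeds $\lambda/2$ in absolute value, it replaces $p$ by the Euclidean projection of $p\pm(\lambda/4)\,g\,\one_K(l)$ onto the simplex, using the sign of that estimate. Otherwise it outputs $p$. We say that $p$ \emph{passes} $g$ if $|r_l(g)|\le\lambda$ for all $l$.

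The tests come from \emph{probes}. To probe a region $S\subseteq\mathcal X$, we run the clean learner several times for each pair of labels $j\neq l$. We answer as if $X$ were conditioned on $S$ and the label were an independent fair choice between $j$ and $l$. No learner can succeed on such answers. Therefore, for \emph{any} two distributions supported on classes $j$ and $l$, one of the functions it produces is likely to distinguish one of them from the law of $X$ given $S$.

To see why this helps, let $q=(p-e)A^{-1}$ be the clean posterior that $p$ would imply if the noise were known. If $p$ passes $g$, then $\E[\ind\{Y=j\}g]\approx\E[q_jg]$. Suppose that $p$ is undecided on $S$, in the sense that $q_j$ and $q_l$ are both bounded away from zero there. Weight class $j$ by $1/q_j$ and class $l$ by $1/q_l$. If $p$ passes the tests with these weights, both weighted classes look like $X$ given $S$, which the probe rules out. The algorithm cannot compute the weights, but it suffices that they lie approximately in the span of its tests.

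\subsubsection{Local Noise}
We call $H$ \emph{$(b,\sigma)$-local}, with $0<\sigma\le1$, if it has a decomposition \eqref{eq:dec} in which $A$ is invertible and each column of $A^{-1}$ has at most $b$ nonzero entries, each of absolute value at most $1/\sigma$.

The uniform off-diagonal noise of \cite{nt}, where $H_{ij}=e_j$ for $i\ne j$ and $\sum_je_j<1$, is the case $b=1$ and $\sigma=1-\sum_je_j$. Invertible noise within unknown groups of at most $b$ classes is also local. Every invertible $H$ is local with $b=K$.

\begin{theorem}
\label{thm:local}
Let $\mathcal C$ have a $(Q,\tau)$-learner, and let $b,\sigma$ and $\eps,\delta\in(0,1)$ be given. Under every input distribution and every unknown $(b,\sigma)$-local transition matrix, an $\eps$-accurate posterior can be learned with probability $1-\delta$, with time and sample size
\[
\poly(Q,\log(1/\delta))\cdot\bigl(K/(\sigma\tau\eps)\bigr)^{O(b)} .
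\]
\end{theorem}

\subsubsection{General Noise}
We call $H$ \emph{$\beta$-dominant}, with $0<\beta\le1$, if it has a decomposition \eqref{eq:dec} such that
\[
A_{jj}>0\qquad\text{and}\qquad\sum_{l\ne j}|A_{jl}|\le(1-\beta)A_{jj}\qquad\text{for all }j .
\]
Every matrix of noise rate at most $\eta<1/2$ is $(1-2\eta)$-dominant. It remains so if any fraction less than one of the labels is then redrawn from an arbitrary fixed distribution. The following is our main result.

\begin{theorem}
\label{thm:main}
Fix $\beta>0$. Let $\mathcal C$ have a $(Q,\tau)$-learner, let $\eps,\delta\in(0,1)$, and put $N=K/(\tau\eps)$. Under every input distribution and every unknown $\beta$-dominant transition matrix, an $\eps$-accurate posterior can be learned with probability $1-\delta$ from $\poly(Q,N,\log(1/\delta))$ noisy samples, in time
\[
\poly(Q,N,\log(1/\delta))\cdot\binom{K+k}{k},\qquad k=O(\log N).
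\]
The algorithm can be implemented with statistical queries on $(X,Y_\eta)$ of tolerance $1/\poly(N)$. All constants and degrees depend only on $\beta$.
\end{theorem}

The binomial coefficient is at most $(K+1)^k=N^{O(\log K)}$. It is also at most $2^{K+k}$, so the time is polynomial whenever $K=O(\log N)$.

The difficulty is that $q_j$ may now depend on all $K$ coordinates of $p$. Fixing all of them leaves regions of exponentially small probability. On larger regions, $q_j$ may vanish or be negative. We show that dominance always provides \emph{one} coordinate of $p$ whose value can be fixed so that some $q_j$ is positive and varies by only a constant factor, apart from a negligible set. Fixing a second coordinate gives a second class. On the resulting region, $1/q_j$ and $1/q_l$ are close to polynomials in $p$ of degree $O(\log N)$, and the algorithm tests all monomials of that degree.

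\subsection{Robustness Analysis}
\label{sec:robust}

An accurate posterior yields both the clean labels and the transition matrix.

\begin{corollary}
\label{cor:map}
Let $p$ be $\eps$-accurate.
\begin{enumerate}
\item If $H_{jj}\ge H_{jl}+\Delta$ for all $l\neq j$, with $\Delta>0$, the MAP classifier $\argmax_jp_j(\x)$ has error at most $\eps/\Delta$. For noise rate at most $\eta<1/2$, one can take $\Delta=1-2\eta$.
\item Suppose the noise is uniform off-diagonal with $\sigma=1-\sum_je_j>0$, and no class has probability above $1-\pi$, with $\pi>0$. Then $\argmax_j\,(p_j(\x)-\Prob(Y_\eta=j))$ has error at most $\eps/(\sigma\pi)$.
\item If $h$ has error at most $\eps'>0$ and $\Prob(Y=j)\ge2\eps'$, the law of $Y_\eta$ given $h(X)=j$ is within $\ell_1$ distance $4\eps'/\Prob(Y=j)$ of row $j$ of $H$.
\end{enumerate}
\end{corollary}

\subsection{Convergence Analysis}
\label{sec:conv}

For the Pearson generator $f(u)=(u-1)^2$, the $f$-PML objective equals a constant minus $\E\|p-p^\eta\|_2^2$. Each correction increases this objective, which bounds the number of rounds. Let $\bar p$ denote $p$ with each coordinate rounded down to a multiple of $\xi$.

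\begin{lemma}
\label{lem:conv}
The algorithm stops after at most $32/\lambda^2$ corrections, and its output passes all tests of the last round. If $W$ is a linear combination of tests passed by $p$, with coefficients of total absolute value at most $\Lambda$, then
\begin{equation}
\label{eq:cal}
\bigl\|\E[(p^\eta-\bar p)W]\bigr\|_1\le K\bigl(\Lambda\lambda+\xi\E|W|\bigr).
\end{equation}
\end{lemma}

The work in Theorems \ref{thm:local} and \ref{thm:main} is to show that this ascent cannot stop far from the global maximizer.

\subsection{Comparison with Related Work}
\label{sec:comparison}

The posterior correction of \cite{nt} subtracts a known vector $e$ from the exact noisy posterior. Theorem \ref{thm:local} learns that posterior in polynomial time. Corollary \ref{cor:map} then replaces $e$ by the observable label frequencies, in the spirit of peer losses \cite{peer}.

The correction loop is the boosting procedure of \cite{ttv,hkrr}, and tests that are monomials in the prediction come from low-degree multicalibration \cite{gksz}. Answering queries as if the label were independent of the input is a standard device in SQ theory \cite{bfjkmr}. Running a weak learner on balanced versions of regions is used for binary noise in \cite{kalai}. The new steps are to combine a probe with class weights that depend on the unknown matrix, and to locate regions where these weights have low degree (Lemma \ref{lem:slice}).

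\section{Results for Specific Classes and Lower Bounds}

We first apply the conversion and then examine its hypotheses.

\paragraph{Specific classes}
Halfspaces on inputs of bounded bit length have distribution-free polynomial-time SQ learners, with no margin assumption \cite{bfkv}. So do decision lists \cite{kearns}. Our theorems therefore cover every problem in which each \emph{pair} of classes is separated by a hyperplane, by a polynomial of fixed degree, or by a decision list. They also cover classes with no linear representation of polynomial dimension, since such classes can be learnable with polynomially many distribution-free SQs \cite{patel}.

\paragraph{Distribution-specific learners}
In the lower bounds, $X$ is uniform on a finite domain. An algorithm makes $Q'$ queries of tolerance $\tau'$ on $(X,Y_\eta)$ and is not told $H$. It \emph{succeeds} if on every instance it reaches error at most $1/6$ with probability at least $2/3$. We count only queries, both for this algorithm and for the clean learners.

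\begin{theorem}
\label{thm:fixed}
Let $0<\eta<1/2$ and let $K\ge4$ be even. There is a class that can be learned exactly under the uniform distribution with $K/2$ clean queries of tolerance $\eta/(2K)$, and for which every algorithm that succeeds under uniform off-diagonal noise with $\sum_je_j=\eta$ has $Q'/\tau'^2\ge2^{K/2}/(9K)$.
\end{theorem}

Thus the distribution-free hypothesis, which Kearns' binary theorem does not need, is essential for many classes.

\paragraph{Noise rates above $1/2$}
For a matrix $G$ with entries $\pm1$, let $\operatorname{mono}(G)$ be the largest fraction of its entries covered by a constant submatrix. The log-rank conjecture \cite{ls} states that the deterministic communication complexity of $G$ is polylogarithmic in its rank $r$. Nisan and Wigderson \cite{nw} proved that it is equivalent to the bound $\operatorname{mono}(G)\ge2^{-(\log 2r)^{O(1)}}$ for all $G$.

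\begin{theorem}
\label{thm:rank}
Fix $0<\gamma\le1/10$. Let $G$ have rank at most $r$ and $\operatorname{mono}(G)=2^{-m}$, where $2^{m/16}\ge20r^4$. There are a class with $K\le4r$ labels and a set $\mathcal H$ of transition matrices with the following properties.
\begin{enumerate}
\item Under every distribution, the class can be learned to any error $\eps$ with $\poly(r/\eps)$ clean queries of tolerance $1/\poly(r/\eps)$.
\item Each $H\in\mathcal H$ has diagonal entries at least $1/2-\gamma$, off-diagonal entries at most $1/4+\gamma$, and smallest singular value at least $\gamma/(4r^2)$.
\item Every algorithm that succeeds for all $H\in\mathcal H$ has $Q'/\tau'^2\ge2^{m/16}/(144r^5)$.
\end{enumerate}
\end{theorem}

In these instances the true label is the most likely one by a constant gap, and polynomially many queries suffice when $H$ is known. The hardness comes entirely from not knowing $H$.

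\begin{corollary}
\label{cor:rank}
For infinitely many $r$, the bound in item 3 can be replaced by $2^{(\log_2r)^{3/2}}$. Hence no polynomial SQ conversion exists at noise rate $1/2+\gamma$. Moreover, suppose that every class with a $(Q,\tau)$-learner admits an algorithm that succeeds for all matrices with the entry bounds of item 2 and smallest singular value at least $\sigma$, with $Q'$ and $1/\tau'$ quasi-polynomial in $QK/(\tau\sigma)$. Then the log-rank conjecture holds.
\end{corollary}

\section{Conclusions}

In this paper, we showed that distribution-free SQ learners can be made robust to unknown multi-class label noise of any fixed rate below $1/2$, with polynomially many samples and quasi-polynomial time. The time is polynomial for local noise and for logarithmically many classes. Beyond rate $1/2$, a quasi-polynomial SQ conversion would prove the log-rank conjecture.

The results assume that the clean label is a function of the input, and the polynomial degrees are far from practical. We do not know whether the factor $N^{O(\log K)}$ in Theorem \ref{thm:main} can be made polynomial. Together with Corollary \ref{cor:rank}, this would give an unconditional transition at noise rate $1/2$, which we have not proved.

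\appendices

\section{Additional Details on the Algorithm}
\label{app:alg}

We write $\Prob(S)=\Prob(X\in S)$ and $\E[\phi;S]=\E[\phi(X)\ind_S(X)]$.

\paragraph{Probes}
To probe $S$, run the learner $n_0$ times with fresh random bits for each pair $j<l$. Answer each query $\psi$ with an estimate, accurate to $\tau/2$, of
\[
\tfrac12\E[\psi(X,j)\mid S]+\tfrac12\E[\psi(X,l)\mid S].
\]
A run that exceeds the learner's resource bounds is stopped. Let $\Phi_S$ consist of the constant $1$ and, for each run, the functions $\psi(\cdot,j)$ and $\psi(\cdot,l)$ for all its queries, together with $\ind\{h(\cdot)=j\}$ for its output $h$. Then $|\Phi_S|=O(K^2n_0(Q+1))$.

\begin{lemma}
\label{lem:probe}
Let $\mu_j,\mu_l$ be distributions supported on two different classes $j,l$, determined before $S$ is probed. Except with probability $2^{-n_0}$, there are $\phi\in\Phi_S$ and $i\in\{j,l\}$ with
\[
|\E_{\mu_i}\phi-\E[\phi\mid S]|>\tau/2 .
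\]
\end{lemma}

\begin{proof}
Call a run for the pair $j,l$ quiet if none of the functions it contributes satisfies this inequality. In a quiet run, every answer is valid for the clean problem with input distribution $(\mu_j+\mu_l)/2$. Its output satisfies $\mu_j(h=j)-\mu_l(h=j)\le\tau$, so its error is at least $(1-\tau)/2>1/4$.

Consider the valid answering rule that copies our answers as long as they are valid, and answers exactly from then on. A quiet run is a failed run against this rule. Hence each run is quiet with probability at most $1/2$, conditionally on everything before it.
\end{proof}

\paragraph{Implementation with samples}
We describe both algorithms through estimates of expectations. These come in adaptive batches, and all residuals of one round form a single batch. Every tolerance used is $\Omega(\lambda)$. Suppose there are at most $n_1$ estimates in total. By Hoeffding's inequality, a fresh sample of size $O(\lambda^{-2}\log(n_1/\delta))$ for each batch makes them all valid with probability $1-\delta/2$. In the analysis, we replace any invalid estimate by the exact value. This changes the execution with probability at most $\delta/2$.

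To evaluate $p$ at a point, we replay the corrections. Each stored test depends on the point only through the preceding value of $\bar p$ and one function from a probe.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:conv}}

Initially $\E\|p-p^\eta\|_2^2\le2$. At a correction, the true residual has the sign of its estimate and absolute value above $\lambda/4$. Projection onto the simplex does not increase the distance to $p^\eta$. The squared distance therefore drops by at least $2(\lambda/4)^2-(\lambda/4)^2=\lambda^2/16$.

At termination every residual is at most $3\lambda/4$ in absolute value. Finally, $r_l(g)=\E[(p^\eta_l-p_l)g]$ and $|p_l-\bar p_l|\le\xi$, which gives \eqref{eq:cal}. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Put $N=\lceil100K/(\sigma\tau\eps)\rceil$ and $\xi=N^{-3}$. A \emph{cell} is a set obtained by prescribing the values of $\min(2b,K)$ coordinates of $\bar p$. There are at most $M=(2K/\xi)^{2b}$ cells. Put $\alpha=1/(NM)$ and $\lambda=\alpha\xi$.

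In each round, estimate the probability of every cell to within $\alpha$. Probe each cell $C$ whose estimate is at least $2\alpha$, and use the tests $\ind_C\phi$ with $\phi\in\Phi_C$. Probed cells have probability at least $\alpha$. The union $U$ of the other cells has probability at most $3/N$.

Take $n_0=O(b\log N+\log(1/\delta))$. With probability $1-\delta/2$, Lemma \ref{lem:probe} then holds in every round, for every probed cell and every pair of its class-conditional distributions. The resource bounds follow from Lemma \ref{lem:conv}. It remains to show that the output is accurate.

Let $q=(\bar p-e)A^{-1}$, and note that $(p^\eta-e)A^{-1}=\one_K(Y)$. Put $\theta=2K\xi/\sigma\le\tau N^{-2}/50$. If $q_j$ is constant on a probed cell $C$, then \eqref{eq:cal} gives
\[
\bigl|\E[\ind\{Y=j\}\phi\mid C]-q_j\E[\phi\mid C]\bigr|\le\theta\qquad(\phi\in\Phi_C).
\]
Write $\pi_j=\Prob(Y=j\mid C)$. Taking $\phi=1$ gives $|\pi_j-q_j|\le\theta$, and hence
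\[
\pi_j\bigl|\E[\phi\mid C,Y=j]-\E[\phi\mid C]\bigr|\le2\theta .
\]
If $q_j\ge N^{-2}$, the last absolute value is at most $4\theta N^2\le\tau/2$.

Any two coordinates of $q$ depend on at most $2b$ coordinates of $\bar p$. So for $\x\notin U$, they are both constant on some probed cell containing $\x$. By Lemma \ref{lem:probe}, at most one coordinate of $q(\x)$ is at least $N^{-2}$. Every coordinate is at least $-\theta$.

All rows of $A$ sum to $1-\sum_je_j$, so the coordinates of $(p-e)A^{-1}$ sum to $1$. Thus $|\sum_jq_j-1|\le K\theta$. If $J(\x)$ is the index of the largest coordinate of $q(\x)$, we obtain
\[
\|q(\x)-\one_K(J(\x))\|_1\le3KN^{-2}\qquad(\x\notin U).
\]
For each $j$, partition the domain into cells on which $q_j$ is constant. Using $\pi_j\le q_j+\theta$ on the probed ones,
\[
\Prob(Y\ne J(X),\,X\notin U)\le\sum_j\Prob(Y=j,\ q_j<N^{-2},\ X\notin U)\le2KN^{-2}.
\]
Finally, $\bar p-p^\eta=(q-\one_K(Y))A$, and the rows of $A$ have $\ell_1$ norm at most $2$. Therefore
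\[
\E\|p-p^\eta\|_1\le K\xi+6KN^{-2}+2(3/N+2KN^{-2})\le7/N\le\eps .
\]
\qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Parameters}
Replace $N$ by an integer that is larger by a sufficiently large factor depending only on $\beta$. Let $c=\beta^2/8$, and let $k$ be the least odd integer above $10^4c^{-2}\ln N$. We may assume that $N\ge\max(6K,\ K/\beta,\ k,\ 100/(c\tau),\ 7/\eps)$. Set
\[
\kappa=N^{-5},\qquad\xi=N^{-10},\qquad\alpha_1=N^{-13},\qquad\alpha_2=N^{-25},\qquad\lambda=4^{-k}N^{-40}.
\]
Since $k=O(\log N)$, we have $1/\lambda=\poly(N)$.

\paragraph{Regions}
A \emph{slice} of a region $R$ is a nonempty set $R\cap\{\bar p_l=a\}$. We call $R$ \emph{$\alpha$-trimmed} if it is nonempty and all its slices have probability at least $\alpha$.

The procedure $\operatorname{Trim}(U,\alpha)$ keeps a list of allowed values for each coordinate, initially all multiples of $\xi$ in $[0,1]$. Its current region consists of the points of $U$ all of whose values are allowed. For each allowed value, it estimates to within $\alpha$ the probability of the points of the current region that take this value. If some estimate is below $2\alpha$, it deletes one such value and repeats.

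There are at most $2K/\xi$ deletions, each losing probability less than $3\alpha$. The total loss is at most $N^{11}\alpha$. So if $\Prob(U)>N^{11}\alpha$, the result is $\alpha$-trimmed, and the lists contain exactly the values attained on it.

For a trimmed region $R$, define
\[
v_l(R)=\max_R\bar p_l-\min_R\bar p_l,\qquad u_l^R=\frac{\bar p_l-\min_R\bar p_l}{v_l(R)},
\]
with $u_l^R=0$ if $v_l(R)=0$. The algorithm knows these quantities, and $u_l^R\in[0,1]$ on $R$. We call $R$ \emph{flat} if $\sum_lv_l(R)\le\kappa$. A \emph{monomial of $R$} is a product of at most $k$ of the functions $u^R_l$, with repetitions and the empty product allowed. There are at most $\binom{K+k}{k}$ of them. The \emph{norm} of a polynomial in the $u_l^R$ is the sum of the absolute values of its coefficients.

\paragraph{Tests}
Each round starts with $U=\mathcal X$ and proceeds as follows.
\begin{enumerate}
\item Estimate $\Prob(U)$ to within $1/N$. If the estimate is below $2/N$, declare the round \emph{complete} and stop.
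\item Let $R=\operatorname{Trim}(U,\alpha_1)$. For each slice $S$ of $R$, let $R_S=\operatorname{Trim}(S,\alpha_2)$.
\item If some $R_S$ is flat, record it as a \emph{cell}, remove it from $U$, and return to step 1. Otherwise declare the round \emph{blocked} and stop.
\end{enumerate}
By the loss bound, $R$ is nonempty and $\Prob(R_S)\ge\alpha_1/2$. So at most $2N^{13}$ cells are recorded. In a blocked round, $R$ is not flat either, since it contains regions that are not flat.

In a complete round, probe each cell $C$ and use the tests $\ind_C\phi$ with $\phi\in\Phi_C$.

In a blocked round, probe every slice $S'$ of every $R_S$. For each $R^\circ\in\{R,R_S\}$ and each monomial $\omega$ of $R^\circ$, use the tests
\[
\ind_{R^\circ}\,\omega\qquad\text{and}\qquad\ind_{S'}\,\omega\,\phi\quad(\phi\in\Phi_{S'}).
\]
We show that a blocked round always leads to a correction, and that a complete round with no correction has an accurate $p$.

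\paragraph{Change of coordinates}
Let $d_j=A_{jj}$, and write $A=\operatorname{diag}(d)B$ with $B=I+F$. The matrix $F$ has zero diagonal, and its rows have $\ell_1$ norm at most $1-\beta$. By the Neumann series, the rows of $B^{-1}$ have $\ell_1$ norm at most $1/\beta$. The row sums of $A$ are all equal and those of $B$ lie in $[\beta,2]$, so
\begin{equation}
\label{eq:diag}
d_i\le2d_j/\beta\qquad\text{for all }i,j .
\end{equation}
For the analysis, define
\[
z=(\bar p-e)B^{-1},\qquad z^*=(p^\eta-e)B^{-1}.
\]
Then $z^*_j=d_j\ind\{Y=j\}\ge0$, the function $z$ takes finitely many values, and
\begin{equation}
\label{eq:pz}
\bar p_j-e_j=z_j+\sum_{l\ne j}z_lF_{lj}.
\end{equation}
Since $K/\beta\le N$, inequality \eqref{eq:cal} gives
\begin{equation}
\label{eq:z}
\bigl|\E[(z^*_j-z_j)W]\bigr|\le N\Lambda\lambda+N^{-9}\E|W| .
\end{equation}

\paragraph{The majority polynomial}
For $t\in[-1,1]$, let $\maj_k(t)$ be the expected majority of $k$ independent signs of mean $t$. By the Fourier expansion of majority, this is an odd polynomial of degree at most $k$ whose coefficients have total absolute value at most $2^k$. On $[-1,1]$, its values lie in $[-1,1]$ and its derivative lies in $[0,k]$. Hence $\maj_k(t)/t$ is a polynomial with values in $[0,k]$ there. Hoeffding's inequality gives
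\[
1-\maj_k(t)\le2\exp(-kt^2/2)\le2N^{-30}\qquad(c/12\le t\le1).
\]
Suppose $t$ is an affine function of the $u^R_l$, with $|t|\le1$ on $R$ and with linear part of norm at most $1/2$. Then $t$ has norm at most $2$, so $\maj_k(t)$ and $\maj_k(t)/t$ have norm at most $4^k$.

The next lemma is the central step.

\begin{lemma}
\label{lem:slice}
Let $R$ be $\alpha_2$-trimmed and not flat. Suppose $p$ passes $\ind_R\omega$ for every monomial $\omega$ of $R$. Then there are an index $j$ with $v_j(R)>0$, a slice $S=R\cap\{\bar p_j=a\}$, and a polynomial $w$ in the $u_l^R$, of degree at most $k$ and norm at most $4^kN^6$, such that
\[
0\le w\le N^7\ \text{ on }R,\qquad\E\bigl[|z_jw-1|;S\bigr]\le N^{-27}.
\]
\end{lemma}

\begin{proof}
Write $v_l=v_l(R)$ and $v=\sum_lv_l>\kappa$, and define
\[
V_j=\frac vK+\sum_lv_l\,|(B^{-1})_{lj}| .
\]
On $R$, the function $z_j$ is affine in the $u_l^R$, with linear part of norm at most $V_j$. In particular, its oscillation (maximum minus minimum) on $R$ is at most $V_j$. Moreover,
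\[
V_j\ge N^{-6},\qquad\sum_jV_j\le2v/\beta .
\]

\emph{Step 1: no coordinate is substantially negative.} We claim that
\begin{equation}
\label{eq:neg}
\Prob(X\in R,\ z_j<-cV_j)\le N^{-29}\qquad\text{for every }j .
\end{equation}
Assume this event is nonempty, so that $z_j\le V_j$ on $R$. If $z_j\ge-2V_j$ throughout $R$, put
\[
t=\frac{z_j+3cV_j/4}{3V_j},\qquad W=\ind_R\,\frac{1-\maj_k(t)}2 .
\]
Otherwise $z_j<-V_j$ throughout $R$, and we put $W=\ind_R$.

In both cases $0\le W\le1$, and \eqref{eq:z} applies with $\Lambda=4^k$. On $R$, we have $W\ge1/2$ where $z_j<-cV_j$, and $W\le N^{-30}$ where $z_j\ge-cV_j/2$. Since $z_j^*\ge0$ and $N^{-9}\le cV_j/2$, it follows that
\[
-N^{-39}\le\E[(z_j+cV_j/2)W]\le-\frac{cV_j}4\Prob(X\in R,\ z_j<-cV_j)+2V_jN^{-30}.
\]
The probability is therefore at most $12N^{-30}/c$, which proves \eqref{eq:neg}.

\emph{Step 2: one coordinate dominates its interference.} Let
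\[
R_+=\{\x\in R:\ z_l(\x)\ge-cV_l\text{ for all }l\}.
\]
Then $\Prob(R\setminus R_+)\le N^{-28}<\alpha_2$, so $R_+$ meets every slice of $R$. Hence $\bar p_j$ has oscillation exactly $v_j$ on $R_+$. Let $o_l$ be the oscillation of $z_l$ on $R_+$, and put $s_j=\sum_{l\ne j}o_l|F_{lj}|$. By \eqref{eq:pz} and by dominance,
\[
o_j-s_j\le v_j\le o_j+s_j,\qquad\sum_js_j\le(1-\beta)\sum_lo_l .
\]
Thus $v\le2\sum_lo_l$, and
\[
\sum_j(o_j-s_j)\ge\beta\sum_lo_l\ge\frac{\beta v}2\ge2c\sum_jV_j .
\]
Choose $j$ with $o_j-s_j\ge2cV_j$. In particular, $v_j>0$.

\emph{Step 3: the slice and the weight.} Let $\x_0$ maximize $z_j$ on $R_+$, and let $S=R\cap\{\bar p_j=\bar p_j(\x_0)\}$. By the definition of $R_+$, we have $z_j(\x_0)\ge o_j-cV_j$. By \eqref{eq:pz}, on $S\cap R_+$,
\[
z_j\ge z_j(\x_0)-s_j=:\zeta\ge cV_j .
\]
Put $M=\zeta+2V_j$. Since $s_j\le o_j\le V_j$, we have $|z_j|\le M$ on all of $R$. So $t=z_j/M$ satisfies $|t|\le1$ on $R$, and its linear part has norm at most $1/2$. On $S\cap R_+$, we have $t\ge c/(c+2)\ge c/3$. Define
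\[
w=\frac1M\cdot\frac{\maj_k(t)}t .
\]
Its norm is at most $4^kN^6$, and $0\le w\le k/M\le N^7$ on $R$. Since $z_jw=\maj_k(t)$,
\[
\E[|z_jw-1|;S]\le2N^{-30}+2\Prob(R\setminus R_+)\le N^{-27}.\qedhere
\]
\end{proof}

\paragraph{Blocked rounds}
We may assume that $p$ passes the tests $\ind_{R^\circ}\omega$ and $\ind_{S'}\omega$, since otherwise a correction is made. These tests do not depend on the outcomes of the probes.

Apply Lemma \ref{lem:slice} to $R$, obtaining $j$, $S$ and $w_j$. Apply it again to $R_S$, obtaining $l$, $S'$ and $w_l$. Since $\bar p_j$ is constant on $R_S$ and $v_l(R_S)>0$, we have $l\ne j$. Also $S'\subseteq S$ and $\Prob(S')\ge N^{-25}$.

For $i\in\{j,l\}$, let $\nu_i$ be the measure with density $z_i^*w_i\ind_{S'}/\Prob(S')$ with respect to the law of $X$. It is nonnegative and supported on class $i$. If $p$ passes the tests associated with $\phi\in\Phi_{S'}$, then \eqref{eq:z} with $W=\ind_{S'}w_i\phi$ gives
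\begin{align}
\Bigl|\int\phi\,d\nu_i-\E[\phi\mid S']\Bigr|
&\le\frac{|\E[(z_i^*-z_i)w_i\phi;S']|+\E[|z_iw_i-1|;S']}{\Prob(S')}\notag\\
&\le\frac{N^{-33}+N^{-2}\Prob(S')+N^{-27}}{\Prob(S')}\le3N^{-2}.\label{eq:nu}
\end{align}
The case $\phi=1$ shows that $\nu_i$ has total mass within $3N^{-2}$ of $1$. Let $\mu_i$ be its normalization. Making the choices in Lemma \ref{lem:slice} by a fixed rule, the distributions $\mu_j$ and $\mu_l$ are determined before $S'$ is probed.

If $p$ passed all tests, then \eqref{eq:nu} would give
\[
|\E_{\mu_i}\phi-\E[\phi\mid S']|\le6N^{-2}\le\tau/2
\]
for both $i$ and all $\phi\in\Phi_{S'}$. By Lemma \ref{lem:probe}, this has probability at most $2^{-n_0}$. Outside that event, a correction is made.

\paragraph{Complete rounds}
Suppose $p$ passes all tests of a complete round. Let $C$ be a cell, and put $\pi_j=\Prob(Y=j\mid C)$. By \eqref{eq:z},
\[
\bigl|d_j\E[\ind\{Y=j\}\phi\mid C]-\E[z_j\phi\mid C]\bigr|\le\kappa\qquad(\phi\in\Phi_C).
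\]
Since $C$ is flat, $z_j$ has oscillation at most $\kappa/\beta$ on it. Taking $\phi=1$ gives $|z_j-d_j\pi_j|\le2\kappa/\beta$ throughout $C$. Consequently,
\[
d_j\pi_j\bigl|\E[\phi\mid C,Y=j]-\E[\phi\mid C]\bigr|\le3\kappa/\beta .
\]
If $d_j\pi_j\ge N^{-3}$, the last absolute value is at most $\tau/2$. Apply Lemma \ref{lem:probe} to each pair of class-conditional distributions on $C$. Outside its failure events, there is an index $j_0$ such that $d_j\pi_j<N^{-3}$ for all $j\ne j_0$. Using \eqref{eq:diag},
\begin{align*}
\E[\|z^*-z\|_1\mid C]&\le\frac{2K\kappa}\beta+2\sum_jd_j\pi_j(1-\pi_j)\\
&\le\frac{2K\kappa}\beta+2\sum_{j\ne j_0}(d_j+d_{j_0})\pi_j\le8N^{-2}.
\end{align*}
The rows of $B$ have $\ell_1$ norm at most $2$, so $\E[\|p-p^\eta\|_1\mid C]\le16N^{-2}+K\xi\le1/N$. The cells are disjoint and cover all but probability $3/N$. Hence $\E\|p-p^\eta\|_1\le7/N\le\eps$.

\paragraph{Resources}
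There are $\poly(N)$ rounds, and each uses Lemma \ref{lem:probe} for $\poly(N)$ pairs of distributions. With $n_0=O(\log(N/\delta))$, the total failure probability of these uses is at most $\delta/2$.

A round has $\poly(N)$ regions, each with a description of size $\poly(N)$. It uses $\poly(Q,N,n_0)$ adaptive batches and at most $\poly(Q,N,n_0)\binom{K+k}k$ tests. The sample size depends only logarithmically on the number of tests. The claimed bounds follow from Appendix \ref{app:alg}. \qed

\subsection{Proof of Corollary \ref{cor:map}}

For item 1, if $p_l(\x)\ge p_{y_\x}(\x)$ for some $l\ne y_\x$, then $\|p(\x)-p^\eta(\x)\|_1\ge\Delta$. Apply Markov's inequality.

For item 2, we have $p^\eta_j(\x)-\Prob(Y_\eta=j)=\sigma(\ind\{y_\x=j\}-\Prob(Y=j))$. This is at least $\sigma\pi$ for $j=y_\x$ and at most $0$ otherwise, so the same argument applies.

For item 3, the law in question is a mixture of the rows of $H$. The rows other than $j$ have total weight $\Prob(Y\ne j\mid h(X)=j)\le2\eps'/\Prob(Y=j)$. \qed

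\subsection{Proof of Theorem \ref{thm:fixed}}

Both lower bounds use the following form of the correlation argument of \cite{bfjkmr}.

\begin{lemma}
\label{lem:sq}
Let $M\ge3$ and $n\ge16M^4$, and let $H_1,\dots,H_M$ be transition matrices. Draw labels $y^a_x$ independently for $a\in[M]$ and $x\in[n]$, with no value having probability above $1/2$. Suppose that $\E[\one_K(y^a_x)]H_a=p^0(x)$ does not depend on $a$. With probability at least $1/2$, every algorithm that succeeds on all instances $(y^a,H_a)$ has $Q'/\tau'^2\ge M/(9K)$.
\end{lemma}

\begin{proof}
Let $v_a(x)=\one_K(y^a_x)H_a-p^0(x)$, and use the inner product $\langle v,v'\rangle=n^{-1}\sum_xv(x)\cdot v'(x)$. The vectors $v_a(x)$ are independent, have mean zero, and have squared length at most $2$. For $a\ne a'$, Hoeffding's inequality shows that $|\langle v_a,v_{a'}\rangle|>1/M$ has probability at most $2\exp(-n/(8M^2))$. It also shows that $y^a$ and $y^{a'}$ agree on more than $3n/5$ points with probability at most $\exp(-n/50)$. With probability at least $1/2$, none of these events occurs.

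The Gram matrix of the $v_a$ then has norm at most $3$. So every query $\psi$ satisfies $\sum_a\langle v_a,\psi\rangle^2\le3K$. The answer computed from the posterior $p^0$ is therefore valid for all but $3K/\tau'^2$ instances. Give this answer whenever it is valid.

For fixed random bits, the algorithm then has the same output on all but $3KQ'/\tau'^2$ instances. That output has error at most $1/6$ on at most one instance. Averaging over the random bits gives $2M/3\le1+3KQ'/\tau'^2$, which proves the claim.
\end{proof}

For $a\in\{\pm1\}^{K/2}$, put $\bar a=(a,-a)$. Draw the labels $y^a_x$ from the distribution $(\one+\eta\bar a)/K$. Let
\[
e_a=\frac\eta K\bigl(\one-(1-\eta)\bar a\bigr),\qquad H_a=(1-\eta)I+\one^\top e_a .
\]
The vector $e_a$ is nonnegative and sums to $\eta$, and $\E[\one_K(y^a_x)]H_a=\one/K$. So Lemma \ref{lem:sq} applies with $M=2^{K/2}$.

For large $n$, with probability above $1/2$, all class frequencies of all the $y^a$ are within $\eta/(4K)$ of their expectations. Fix labels for which both events hold. Querying the first $K/2$ clean class frequencies with tolerance $\eta/(2K)$ reveals $a$. \qed

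\subsection{Proof of Theorem \ref{thm:rank}}

The matrix $G$ has at most $2^r$ distinct rows and at most $2^r$ distinct columns, so $m\le2r$. Put
\[
n=\lfloor2^{m/4}\rfloor,\qquad t=2r+2,\qquad M=\lfloor n^{1/4}/(2r^4)\rfloor .
\]
Then $n\ge16M^4$ and $M\ge2^{m/16}/(4r^4)\ge3$.

\paragraph{A matrix with no constant $t\times t$ submatrix}
Sample $n$ rows and $n$ columns of $G$ independently and uniformly, obtaining an $n\times n$ matrix $G'$. For a sign $s$ and a set $J$ of columns of $G$, let $I$ be the set of rows equal to $s$ on $J$. Let $\bar J$ be the set of columns equal to $s$ on $I$. The submatrix $I\times\bar J$ is constant, so $I$ or $\bar J$ has density at most $2^{-m/2}\le n^{-2}$.

Suppose $G'$ has a $t\times t$ submatrix equal to $s$. Among its columns, viewed as columns of $G$, choose a spanning set $J$ of size at most $r$. Each of the $t$ columns is a linear combination of $J$. The coefficients sum to $1$, as one sees by evaluating on a row of the submatrix. Hence all $t$ columns lie in $\bar J$, and all $t$ rows lie in $I$.

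There are at most $2n^r$ choices for $s$ and the positions of $J$. Conditionally on the columns in these positions, the probability that $t$ sampled rows lie in $I$ and $t-r$ other sampled columns lie in $\bar J$ is at most $n^{-(t-r)}$. The total probability is at most $2n^{-2}<1$. Fix $G'$ with no constant $t\times t$ submatrix.

\paragraph{Many well-conditioned bases}
Repeatedly choose, among the remaining rows of $G'$, a basis of their span with maximum volume, and remove it. This gives at least $n/r$ bases with disjoint row indices. Each squared volume is an integer between $1$ and $n^r$. Classify the bases by their size and by the integer part of the binary logarithm of their volume. Since $\log_2n\le r/2$, there are at most $2r^3$ types.

Some type therefore contains $M$ bases $G_1,\dots,G_M$, listed in order of removal. They have the same size $r'$ and nested spans, so they have the same span. Write $G_a=A_aG_1$, with $A_a$ an $r'\times r'$ matrix.

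Replacing a row of $G_1$ by a row of $G_a$ multiplies its volume by the absolute value of an entry of $A_a$. By maximality of $G_1$, these entries are at most $1$ in absolute value. Exchanging in the other direction, and using $\operatorname{vol}(G_1)<2\operatorname{vol}(G_a)$, shows that the entries of $A_a^{-1}$ are at most $2$ in absolute value.

\paragraph{The class}
The domain is $[n]$, and the labels are the triples $(i,s,b)\in[r']\times\{\pm1\}\times\{0,1\}$. Thus $K=4r'$. Independently for each $a\in[M]$ and $x\in[n]$, draw $i$ and $b$ uniformly and set
\[
y^a_x=(i,\,G_a(i,x),\,b).
\]

\paragraph{The clean learner}
The following works for every outcome of these draws. Let $\theta=\eps/(4Kt)$. Bisect the domain repeatedly, estimating probabilities to within $\theta/4$ and keeping the intervals with estimate at least $3\theta/4$. This finds a set $Z$ containing every point of probability at least $\theta$, and only points of probability at least $\theta/2$. Their labels can be read with $K$ queries each. If $\Prob(X\notin Z)\le\eps/2$, memorizing these labels gives a candidate of error at most $\eps/2$.

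Otherwise, some label $(i,s,b)$ has probability at least $\eps/(2K)$ outside $Z$. Let $\mu$ be the law of $X$ given this label and $X\notin Z$. Its atoms have probability at most $1/(2t)$. Estimate the means under $\mu$ of the $r'$ rows of $G_1$ to within $1/(4tr)$. Since $G_a=A_aG_1$, this gives estimates of $s\E_\mu G_a(i,\cdot)$ to within $1/(4t)$ for all $a$ at once. List the indices $a$ whose estimate is at least $1-1/(4t)$.

The true index is listed. Every listed index satisfies $\mu(G_a(i,\cdot)\ne s)\le1/(4t)$. If $t$ indices were listed, the corresponding rows would all equal $s$ on a set of $\mu$-probability at least $3/4$. Such a set has at least $t$ points, contradicting the choice of $G'$.

The learner forms this list for each label and discards lists with $t$ or more entries. It estimates the errors of the at most $Kt+1$ candidates to within $\eps/4$ and outputs the best. This proves item 1.

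\paragraph{The transition matrices}
Let $H_0$ keep the label $(i,s,b)$ with probability $1/2$, and send it to each of $(i,-s,0)$ and $(i,-s,1)$ with probability $1/4$. Let $D$ be the $r'\times K$ matrix with entries
\[
D_{i',(i,s,b)}=\tfrac s2\,\ind\{i'=i\}.
\]
Its rows are orthonormal and orthogonal to $\one$. The matrix $H_0$ is symmetric, its kernel is the row space of $D$, and its other eigenvalues are $1/2$ and $1$. Define
\[
H_a=(1-\gamma)H_0+\frac\gamma K\bigl(\one^\top\one+D^\top A_a^{-\top}D\bigr).
\]
The entries of $D^\top A_a^{-\top}D$ are at most $1/2$ in absolute value, and its row and column sums vanish. So $H_a$ is doubly stochastic and satisfies the entry bounds of item 2.

The row space of $D$ and its orthogonal complement are both invariant under $H_a$. On the former, the singular values are at least $\gamma/(K\|A_a\|)\ge\gamma/(4r^2)$. On the latter, they are at least $(1-\gamma)/2$. This proves item 2.

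\paragraph{The lower bound}
Let $g_a(x)$ be column $x$ of $G_a$, written as a row, so that $g_a(x)=g_1(x)A_a^\top$. Then
\[
\E[\one_K(y^a_x)]=\frac{\one+2g_a(x)D}K,\qquad
\E[\one_K(y^a_x)]H_a=\frac\one K+\frac{2\gamma}{K^2}\,g_1(x)D .
\]
The last expression does not depend on $a$. Lemma \ref{lem:sq} provides labels for which $Q'/\tau'^2\ge M/(9K)\ge2^{m/16}/(144r^5)$. \qed

\subsection{Proof of Corollary \ref{cor:rank}}

Under the hypothesis of the last claim, Theorem \ref{thm:rank} forces $m\le(\log2r)^{O(1)}$ for every sign matrix of rank $r$. The log-rank conjecture then follows from \cite{nw}.

For the first claim, we need matrices of low rank with only small constant submatrices. We use a function of Ambainis \cite{ambainis}, whose constant subcubes are studied in \cite{odonnell}, and the density argument of \cite{glmwz}. We include the details for completeness.

The polynomial
\[
f(s)=\tfrac12(s_1s_2+s_2s_3+s_3s_4-s_4s_1)
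\]
takes values $\pm1$ on $\{\pm1\}^4$, and fixing two variables never makes it constant. Let $f_h$ be its $h$-fold composition, which has $4^h$ variables and degree at most $2^h$. By induction, every subcube on which $f_h$ is constant fixes at least $3^h$ variables.

Put $b=5h+3$. For $u,v\in(\mathbb F_2^b)^{4^h}$, define
\[
G(u,v)=f_h\bigl((-1)^{\langle u_1,v_1\rangle},\dots,(-1)^{\langle u_{4^h},v_{4^h}\rangle}\bigr).
\]
The polynomial $f_h$ has at most $(4^h+1)^{2^h}$ monomials, and each contributes rank at most $2^{b2^h}$. So $G$ has rank at most $r=2^{2b2^h}$.

Let $(U,V)$ be uniform on a constant submatrix of density $2^{-m}$. Choose a maximal set $I\subseteq[4^h]$ for which some value of $(U_I,V_I)$ has probability at least $2^{-1.8b|I|}$. This probability is at most $2^{m-2b|I|}$, so $m\ge b|I|/5$.

Condition on that value. The variables $U$ and $V$ remain independent. By maximality, for every nonempty $J$ disjoint from $I$, each value of $(U_J,V_J)$ has probability below $2^{-1.8b|J|}$. The Hadamard matrix of order $2^{b|J|}$ has norm $2^{b|J|/2}$, so
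\[
\bigl|\E(-1)^{\langle U_J,V_J\rangle}\bigr|\le2^{b|J|/2}\,2^{-0.9b|J|}=2^{-0.4b|J|}.
\]
The sum of these bounds over nonempty $J$ is at most $(1+2^{-0.4b})^{4^h}-1<1$. By Fourier inversion, every pattern of the signs $(-1)^{\langle U_i,V_i\rangle}$ with $i\notin I$ occurs. Thus $f_h$ is constant on a subcube that fixes only the variables in $I$. It follows that $|I|\ge3^h$ and $m\ge b3^h/5$.

Since $3>2^{3/2}$, for large $h$ we have $2^{m/16}/(144r^5)\ge2^{(\log_2r)^{3/2}}$. Theorem \ref{thm:rank} completes the proof. \qed

\end{document}
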